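# Limits on the wait-time savings obtainable beyond binary triage

Claude

*Autonomous unpublished manuscript*

## Abstract

Computer-aided triage and notification (CADt) devices turn a risk score into a binary flag, and flagged images are read first. Thompson et al. (2023) calculated how much waiting time such a device saves for diseased patients. We determine how much more could be saved by using the whole score. Assume Poisson arrivals, a common exponential reading time, preemptive reading, no emergent images, and a concave ROC curve. For any number of radiologists, the mean wait of a diseased image at the best operating point is at most the geometric mean of its wait without the device and its wait under the optimal policy. No policy can therefore more than double the best binary saving. The geometric-mean bound is sharp for one radiologist as prevalence tends to zero. We also find the exact worst-case ratio of the two savings for every staffing level, traffic intensity and prevalence. The bounds extend to three workflows with emergent images, but not to arbitrary arrival times. For one radiologist and $n$ images, the worst-case ratio over all arrival schedules and scores is $(1/8+o(1))\ln n$.

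## 1 Introduction

Radiology departments increasingly use artificial intelligence (AI) to decide which images are read first. A CADt device flags images suspected of a time-critical disease and moves them ahead of the rest. Thompson et al. (2023) modeled this workflow as a priority queue. They measured the benefit by the change $\delta W_D$ in the mean wait of diseased images, and proposed plotting it along the device's receiver operating characteristic (ROC) curve. Mastrianni et al. (2025) extended the calculation to several devices and diseases.

This plot identifies the best operating point. However, a device with an ROC curve has a score, and the clinic could sort the whole reading list by that score. The plot does not show how much is lost by keeping only one bit. The goal of this work is to find sharp limits on that loss.

The closest earlier work is that of Argon and Ziya (2009). For one non-preemptive server, they showed that sorting by an imperfect signal outperforms every finite set of priority classes, and they studied the best two-class rule. Beja and Sid (1975) and Singh, Gurvich and Van Mieghem (2024) also study how to form classes. Gurvich, Lariviere and Ozkan (2019) found that coarse priorities lose little in a single-server pricing model. Two classes have asymptotic optimality guarantees for revenue in large systems (Nazerzadeh and Randhawa 2018) and, under conditions on job sizes, for size-based scheduling in heavy traffic (Chen and Dong 2021; Liu et al. 2026). To our knowledge, no sharp bound was known that holds for every score distribution, load and number of servers.

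Our bounds have two relatives outside queueing. McAfee (2002) showed that, under hazard-rate conditions, matching in two classes obtains half the gain of perfect sorting. The Gini and Pietra indices satisfy $G\le P(2-P)$ (Taguchi 1968), which is the one-radiologist, light-traffic limit of our Theorem 1. To reach all loads and staffing levels, we use the fact that the reciprocal of the M/M/$N$ waiting time is convex in the mean interarrival time.

## 2 Parameters

The following parameters describe the clinic and the device.

- $N$ is the number of radiologists, $\mu$ is the reading rate for non-emergent images, and $\rho\in(0,1)$ is the traffic intensity.
- Emergent images, when present, have reading rate $\mu_{\rm em}$ and the highest priority. The device does not analyze them. We write $\rho=\rho_e+\rho_n$ for the emergent and non-emergent parts of the traffic.
- $\pi\in(0,1)$ is the disease prevalence among non-emergent images.
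- The score is converted to a rank $U$, uniform on $[0,1]$, with ties broken at random. An image of rank $u$ is diseased with probability $\pi f(u)$, where $f$ is nonincreasing. This is concavity of the ROC curve, and it can always be arranged by ordering scores by likelihood ratio. The pairs (rank, disease status) are independent across images and independent of the arrival times.
- If the ranks $U\le x$ are flagged, the sensitivity is $R(x)=\int_0^x f$. A *device* is thus any concave $R$ with $R(0)=0$, $R(1)=1$ and $0\le R'\le1/\pi$. Its advantage over chance is $g(x)=R(x)-x\ge0$.
- The *wait* of an image is its time in the system minus its reading time.
- A *policy* may use the arrival times, the scores and the past. It reads emergent images first. It knows neither the reading time nor the disease status of an unfinished image.

We compare three scenarios. In the *without-CADt* scenario, non-emergent images are read first-in, first-out (FIFO). In the *binary* scenario, flagged images have priority and each class is FIFO. In the *ranking* scenario, smaller ranks always have priority.

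Section 3 describes the workflows, and Section 4 expresses the savings in each scenario. Section 5 presents the bounds. The longer proofs are in the Appendix.

## 3 Radiologist workflow models

Unless stated otherwise, arrivals are Poisson, the system is in steady state, priorities are preemptive-resume, and reading times are exponential and independent of everything else. We consider five models:

- Model A: any number of radiologists and no emergent images.
- Model B: one radiologist, with emergent images and any $\mu_{\rm em}$.
- Model C′: two radiologists, with emergent images and $\mu_{\rm em}=\mu$.
- Model D′: one non-preemptive radiologist, with emergent images and general reading times that may depend on disease status.
- Model S: one radiologist, no emergent images, and $n\ge2$ images arriving at prescribed times.

Model A with $N=1$ and Model B are those of Thompson et al. (2023). Model C′ restricts their Model C, and Model D′ is a non-preemptive version of their Model D.

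The *wait curve* $w(x)$ is the mean wait of a flagged image when a fraction $x$ is flagged. We call it *regular* if it is smooth, $w'>0$ on $(0,1]$, $xw(x)$ is convex, and

$$F(u)=\frac1{w(1/u)-w(0)}\quad\text{is convex for }u\ge1. \tag{1}$$

We now check that the first four models have regular wait curves.

### 3.1 Model A: Any number of radiologists

The flagged images form an M/M/$N$ queue with traffic intensity $r=\rho x$. Hence $w=C/(N\mu(1-r))$, where $C$ is the probability that this queue holds at least $N$ images. The function $xw(x)$ is proportional to the mean number waiting, which is convex in $r$ (Grassmann 1983).

Put $y=1/r$ and $c_k=N!/((N-k)!\,N^k)$, with $c_{N+1}=0$. The state probabilities satisfy $p_N=C(1-r)$ and $p_{N-k}=c_ky^kp_N$. Since $c_1=1$ and $c_k-c_{k+1}=kc_k/N$, normalization gives

$$\frac1C=1+\Big(1-\frac1y\Big)\sum_{k=1}^Nc_ky^k=\sum_{k=1}^Nq_ky^k,\qquad q_k=\frac{kc_k}{N}.$$

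Therefore $w(0)=0$ and

$$F(u)=N\mu\,\Phi(u/\rho),\qquad \Phi(y)=(y-1)\sum_{k=1}^Nq_ky^{k-1}. \tag{2}$$

As a polynomial in $y-1$, $\Phi$ has nonnegative coefficients and a positive linear term. So $F'>0$ and $F$ is convex, and $w$ is regular.

### 3.2 Model B: One radiologist with emergent images

The preemptive-resume formula (Kleinrock 1976, Chapter 3) gives

$$w(x)=\frac{c}{1-\rho_e-\rho_nx}-\frac1\mu,\qquad c=\frac1\mu+\frac{\rho_e}{\mu_{\rm em}(1-\rho_e)}.$$

Here $w$ is increasing and convex, and $F$ is affine. So $w$ is regular.

### 3.3 Model C′: Two radiologists with emergent images

Emergent and flagged images together form an M/M/2 queue with traffic intensity $r=\rho_e+\rho_nx$. Its mean population is the convex function $1/(1-r)-1/(1+r)$. Subtracting the emergent population and applying Little's law shows that $xw(x)$ is convex and that

$$w(x)-w(0)=\frac{\rho_nx}{2\mu}\,\varphi(r),\qquad \varphi(r)=\frac{a_1}{1-r}-\frac{a_2}{1+r},$$

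where $a_1=(1-\rho_e)^{-2}$ and $a_2=(1+\rho_e)^{-2}$. The function $\varphi$ is positive and increasing on $(0,1)$. With $d=(a_1-a_2)/(a_1+a_2)\in[0,1)$,

$$\frac{a_1+a_2}{\varphi(r)}=\frac{1-d^2}{r+d}-r+d,$$

which is convex. If $\chi$ is convex, then so is $u\chi(1/u)$ for $u>0$. Since $F(u)$ is proportional to $u/\varphi(\rho_e+\rho_n/u)$, the curve is regular.

### 3.4 Model D′: Different reading times without preemption

Reading times may have any distributions with finite second moments. They are independent across images and, given disease status, independent of the score.

In this model only, $x$ denotes the flagged share of the non-emergent *workload*, and $R(x)$ is the corresponding sensitivity. Let $m_D$ and $m_{ND}$ be the mean reading times of diseased and non-diseased images. The slope of $R$ at disease probability $p$ is proportional to $p/(pm_D+(1-p)m_{ND})$. This increases with $p$, so $R$ is still concave.

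Cobham's formula (Kleinrock 1976, Chapter 3) gives

$$w(x)=\frac{c}{(1-\rho_e)(1-\rho_e-\rho_nx)},$$

where $c$ is the mean residual work in service. Again $F$ is affine and $w$ is regular.

### 3.5 Model S: Prescribed arrival times

Let the images arrive at $t_1\le\dots\le t_n$, and choose time units so that $\mu=1$. Mean waits are averaged over the $n$ images. For reading times $S=(S_1,\dots,S_n)$, the FIFO wait of image $i$ is

$$V_i(S)=\max_{1\le k\le i}\Big\{\sum_{j=k}^{i-1}S_j-(t_i-t_k)\Big\}.$$

Put $V=\sum_iV_i$. Unflagged images do not delay flagged ones, so

$$n\,w(x)=\mathbb E\,V(\xi_1S_1,\dots,\xi_nS_n), \tag{3}$$

where the $\xi_j$ are independent Bernoulli variables with mean $x$.

The function $V$ is nondecreasing and convex. The right derivative of $V_i$ in $S_j$, for $j<i$, is the indicator that some $k\le j$ attains the maximum. Increasing another reading time preserves this event. Hence $V$ has nonnegative mixed differences. Differentiating (3) shows that $w$ is a strictly increasing convex polynomial with $w(0)=0$. It need not satisfy (1).

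## 4 Time-saving metrics

The mean wait of a diseased image without the device is $W_0=w(1)$. We next derive the corresponding waits $W_{\rm bin}(x)$ and $W_{\rm rank}$ in the other two scenarios, by the standard conservation argument.

Consider any model other than D′, and count the images of rank at most $x$ in the system. This count falls at rate at most $\mu$ times the smaller of the count and the number of radiologists free of emergent work. Equality holds when these images have priority, whatever their order among themselves. Coupling the counts and applying Little's law gives, for every policy,

$$\mathbb E[\text{wait}\cdot\mathbf 1\{U\le x\}]\ge xw(x). \tag{4}$$

Ranking attains equality for all $x$. The mean wait of a diseased image is $\mathbb E[\text{wait}\cdot f(U)]$, and $f$ is a nonnegative mixture of the indicators in (4). Thus **ranking is optimal among all policies in Models A, B, C′ and S**. In Model D′ we compare with ranking only.

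Under ranking, an image of rank $x$ has mean wait $(xw(x))'$. The binary scenario attains equality in (4) at its own threshold and at 1. Unflagged images therefore have mean wait $(w(1)-xw(x))/(1-x)$. In Model D′, Cobham's formula and its continuous version give the same two expressions.

Write $\psi(x)=(xw(x))''\ge0$. Weighting by disease status and integrating by parts gives, in all five models,

$$W_{\rm bin}(x)=w(x)+(1-R(x))\,\frac{w(1)-w(x)}{1-x},\qquad W_{\rm rank}=w(0)+\int_0^1(1-R)\,\psi. \tag{5}$$

The savings relative to $W_0$ are

$$\Delta_{\rm bin}(x)=g(x)\,\frac{w(1)-w(x)}{1-x},\qquad \Delta_{\rm rank}=\int_0^1g\,\psi. \tag{6}$$

The quantity $\Delta_{\rm bin}(x)$ is $-\delta W_D$ in the notation of Thompson et al. (2023). We write $W_{\rm bin}$ and $\Delta_{\rm bin}$ for the values at the best operating point.

## 5 Results and Discussion

### 5.1 The best operating point

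Our first result says that, on a logarithmic scale, one bit reduces the wait at least half as far as the whole score does.

**Theorem 1.** *In Models A, B, C′ and D′, every device satisfies*

$$W_{\rm bin}\le\sqrt{W_0\,W_{\rm rank}}. \tag{7}$$

*Equivalently, if $\Delta_{\rm bin}=bW_0$, then $\Delta_{\rm rank}\le(2b-b^2)W_0$. In Model A with $N=1$, for all $\rho,b\in(0,1)$, there are three-valued scores with $\Delta_{\rm bin}=bW_0$ and $\Delta_{\rm rank}\to(2b-b^2)W_0$ as $\pi\to0$.*

*Proof.* Adding a nonnegative constant to $w$ adds it to all three waits. This preserves (7), by the Cauchy–Schwarz inequality. We may therefore assume $w(0)=0$.

Let $v=W_{\rm bin}\le W_0$. The case $v=0$ is trivial, so choose $x_1\in(0,1]$ with $w(x_1)=v$. On $[0,x_1]$, the density $\psi$ has mass $M$ and mean $z\in(0,x_1)$ given by

$$z=\frac{x_1^2w'(x_1)}{w(x_1)+x_1w'(x_1)},\qquad M=w(x_1)+x_1w'(x_1)=\frac{x_1w(x_1)}{x_1-z}. \tag{8}$$

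The function $1-R$ is nonnegative and convex. By (5) and Jensen's inequality, $W_{\rm rank}\ge M(1-R(z))$. Also $W_{\rm bin}(z)\ge v$, so (5) gives

$$1-R(z)\ge\frac{(v-w(z))(1-z)}{W_0-w(z)}.$$

Write $F[u,u']$ for the slope of the chord of $F$ between $u$ and $u'$. Combining the two inequalities and substituting (1),

$$W_{\rm rank}\ge\frac{x_1v}{x_1-z}\cdot\frac{(v-w(z))(1-z)}{W_0-w(z)}=\frac{v^2}{W_0}\cdot\frac{F[1/x_1,\,1/z]}{F[1,\,1/z]}.$$

Since $F$ is increasing and convex and $1\le1/x_1<1/z$, the last fraction is at least 1. This proves (7).

For sharpness, take $N=1$, so that $\Delta_{\rm bin}(x)=W_0\,g(x)/(1-\rho x)$. Put $x_1=(1-b)/(1-b\rho)$, for which $w(x_1)=(1-b)W_0$. For $\pi<x_1$, define

$$R(x)=\min\{x/\pi,\ x+b(1-\rho x),\ 1\}.$$

Then $\Delta_{\rm bin}(x)\le bW_0$, with equality at $x_1$. As $\pi\to0$, dominated convergence gives

$$W_{\rm rank}\to(1-b\rho)\int_0^{x_1}(x_1-x)\psi(x)\,dx=(1-b\rho)\,x_1w(x_1)=(1-b)^2W_0.\qquad\blacksquare$$

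The extremal device sorts images into certain, suspicious and clear. A binary flag must merge the suspicious images with one of the other groups or divide them between the two. All these choices give the same saving.

As an illustration, take the setting of Thompson et al. (2023) with one radiologist, $\rho=0.8$, 10-minute readings and $\pi=0.1$. Then $W_0=40$ minutes. At 95% sensitivity and 89% specificity, $x=0.194$. Equation (6) gives a saving of 35.8 minutes, consistent with the roughly 36 minutes in their summary plot. If this is the best operating point, every policy using the same score leaves a mean wait of at least $4.2^2/40\approx0.44$ minutes. In the other direction, if ranking by some score would leave 10 of the 40 minutes, then some threshold on that score leaves at most 20.

### 5.2 The exact factor for each clinic

Theorem 1 implies $\Delta_{\rm rank}\le2\Delta_{\rm bin}$. The next result finds the exact factor in Model A. The flag rate that guarantees it does not depend on the device. Define

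$$x^*=\frac{w'(1)}{w(1)-w(0)+w'(1)},\qquad \kappa=\frac{w(1)-w(x^*)}{w(1)-w(0)}.$$

**Theorem 2.** *(i) In Models A, B, C′ and D′, we have $\kappa\ge1/2$, and every device satisfies $\Delta_{\rm bin}(x^*)\ge\kappa\,\Delta_{\rm rank}$.*

*(ii) In Model A, for every $N$, $\rho$ and $\pi$, the infimum of $\Delta_{\rm bin}/\Delta_{\rm rank}$ over devices with $g\not\equiv0$ equals $\kappa$.*

*Proof of (i).* Assume again that $w(0)=0$. By (8) with $x_1=1$, the density $\psi$ has mean $x^*$ and mass $W_0/(1-x^*)$. Since $g$ is concave,

$$\Delta_{\rm rank}\le\frac{W_0\,g(x^*)}{1-x^*}=\frac{\Delta_{\rm bin}(x^*)}{\kappa}.$$

Moreover, $1/x^*=1+F(1)/F'(1)$. Convexity gives $F(1/x^*)\ge2F(1)$, which says that $w(x^*)\le w(1)/2$. $\blacksquare$

Part (ii) is proved in Appendix A. Equation (2) gives the following values in Model A.

| Clinic | Flag rate $x^*$ | Worst-case improvement $1/\kappa$ |
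|---|---|---|
| $N=1$ | $1/(2-\rho)$ | $2$ |
| $N=2$ | $2/(3-\rho^2)$ | $(9-\rho^2)/(5-\rho^2)$ |
| Fixed $N$, limit $\rho\to0$ | $N/(N+1)$ | $1/\big(1-(1+1/N)^{-N}\big)$ |
| Fixed $N$, limit $\rho\to1$ | $1$ | $2$ |

Thus 2 is the best load-independent factor for every number of radiologists. The rate $x^*$ protects against the worst ROC curves, and the examples in (ii) are weak scores. An accurate device at low prevalence can do much better by flagging fewer images.

### 5.3 Arbitrary arrival times

Images often reach a clinic in rushes. Once the arrival times are unrestricted, no constant factor is possible.

**Theorem 3.** *Fix $\pi\in(0,1)$. In Model S, let $\Gamma_n$ be the supremum of $\Delta_{\rm rank}/\Delta_{\rm bin}$ over all schedules of $n$ arrivals and all devices with $g\not\equiv0$. Then*

$$\Gamma_n=\Big(\frac18+o(1)\Big)\ln n.$$

Here the operating point may be tuned to the schedule, but it is the same for all $n$ images. The proof is in Appendices B and C. The example combines a weak score with rushes that overload the radiologist by different margins. Each rush calls for a different threshold, while ranking suits all of them. Margins much below $n^{-1/2}$ are hidden by the randomness of the reading times. Each factor of $e$ in the remaining range contributes $1/4$ to the ratio.

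## 6 Conclusion

For Poisson arrivals, a common exponential reading time and no emergent images, the best point on the summary plot of Thompson et al. (2023) limits every other use of a score with a concave ROC curve. If that point removes a fraction $b$ of the wait, no policy removes more than $2b-b^2$, whatever the number of radiologists. The same bound holds in Models B and C′, and against ranking in Model D′. With one radiologist and arbitrary arrival times, the worst-case advantage of ranking instead grows logarithmically with the number of images.

Two workflows of Thompson et al. are not covered: two radiologists with $\mu_{\rm em}\ne\mu$, and preemptive reading with disease-dependent rates.

## Appendix A: Sharpness in Model A

We prove Theorem 2(ii). Put $h(x)=(1-x)/(w(1)-w(x))$, so that $\Delta_{\rm bin}(x)=g(x)/h(x)$. We first show that $h$ is convex.

Let $\mathcal L$ be the class of polynomials whose coefficients are nonnegative, log-concave and without internal zeros. We use the following theorem (Hoggar 1974; Brenti 1989): if $p(z)\in\mathcal L$, then $p(z+1)\in\mathcal L$. Positive rescaling of $z$ preserves $\mathcal L$, so the same holds for every nonnegative shift.

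The ratios $q_{k+1}/q_k=(1+1/k)(1-k/N)$ decrease, so $\sum_kq_kz^{k-1}\in\mathcal L$. Shifting by 1 and multiplying by $z$ gives $\Phi(1+z)\in\mathcal L$. Shifting by $1/\rho-1$ and rescaling gives $F(1+z)\in\mathcal L$.

Let $P(u)=(F(u)-F(1))/(u-1)$. The coefficients of $P(1+z)$ are those of $F(1+z)$ with the first removed. Hence $P(u+z)\in\mathcal L$ for each $u\ge1$. Its first three coefficients give $P'(u)^2\ge P(u)P''(u)/2$, so $1/P$ is convex on $[1,\infty)$. It follows that

$$h(x)=F(1)(1-x)+F(1)^2\,\frac{x}{P(1/x)}$$

is convex.

Let $\ell$ be the tangent line to $h$ at $x^*$, so that $\ell\le h$. We claim that $\ell\ge0$ on $[0,1]$. The function $h(x)/(1-x)$ increases, and differentiating it at $x^*$ gives $\ell(1)\ge0$. The function $G(x)=x(w(1)-w(x))$ is concave with $G(1)=0$. Therefore $h(x)/x=(1-x)/G(x)$ is nonincreasing, which gives $\ell(0)\ge0$.

For $k\ge1$, define

$$g(x)=\theta\min\{\ell(x),\ kx,\ k(1-x)\},$$

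with $\theta>0$ so small that $0\le1+g'\le1/\pi$. Then $R=x+g$ is a device, and $\Delta_{\rm bin}\le\theta$. As $k\to\infty$, monotone convergence and (8) give

$$\frac{\Delta_{\rm rank}}{\theta}\to\int_0^1\ell\,\psi=\frac{W_0\,h(x^*)}{1-x^*}=\frac1\kappa.$$

Together with part (i), this proves the claim. $\blacksquare$

## Appendix B: Lower bound in Model S

In both remaining appendices, write $s=1-x$ and $H(s)=w(1)-w(1-s)$. Fix $\sigma>1$. Implied constants in this appendix may depend on $\sigma$.

**The schedule.** Put $\delta_k=\sigma^{-2k}$, and let $J$ be the largest integer with $\delta_J\ge n^{-1/2}\ln n$. Set $c=n/\sum_{k=1}^J\sigma^{k/2}$. Then $c^2$ is of order $n^2\sigma^{-J}$, and

$$J=(1+o(1))\frac{\ln n}{4\ln\sigma},\qquad \sigma^Jn^{3/2}=o(c^2). \tag{9}$$

For $k=1,\dots,J$, rush $k$ consists of $n_k=\lfloor c\sigma^{k/2}\rfloor$ images spaced $1-\delta_k$ apart. Each leftover image forms a group of its own. Separate the groups by gaps so long that work carried between them changes (3) by at most 1, for every $x$.

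Without carried work, the $i$th image of rush $k$, if flagged, has wait

$$\max_{0\le l<i}\{Z_l+l(\delta_k-s)\}.$$

Here $Z_l$ is a sum of $l$ independent centered variables of variance $x(2-x)\le1$. By Doob's inequality, the mean of this wait is within $2\sqrt n$ of $(i-1)(\delta_k-s)_+$. Summing gives, uniformly in $s$,

$$nH(s)=H_0(s)+O(n^{3/2}),\qquad H_0(s)=\frac{c^2}2\sum_{k=1}^J\sigma^k\min(s,\delta_k). \tag{10}$$

Put $\Lambda=(\sigma+1)/(\sigma-1)$. At the breakpoints,

$$H_0(\delta_j)=\frac{c^2}2\,\sigma^{-j}\sum_{k=1}^J\sigma^{-|k-j|}\le\frac{c^2}2\,\Lambda\sqrt{\delta_j}.$$

The function $H_0$ vanishes at 0, is linear between breakpoints and is constant after $\delta_1$. Hence $H_0(s)\le c^2\Lambda\sqrt s/2$ for all $s$.

**The device.** Let $g(1-s)$ be the piecewise linear function equal to $\theta\sqrt s$ at $s=\delta_1,\dots,\delta_J$ and to 0 at $s=0$ and $s=1$. It is concave, and its slopes are $O(\theta\sigma^J)$. For sufficiently small $\theta>0$, $R=x+g$ is a device.

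**The binary saving.** We have $g(1-s)\le\theta\sqrt s$ and $g(1-s)\le\theta\sigma^Js$. By (6), (9) and (10),

$$n\Delta_{\rm bin}\le\frac{\theta c^2}2\,(\Lambda+o(1)).$$

**The ranking saving.** Both $g$ and $G(x)=xH(1-x)$ vanish at the endpoints, and $\psi=-G''$. Thus $\Delta_{\rm rank}=\int G\,(-g'')$, where the measure $-g''$ has total mass $O(\theta\sigma^J)$. Replacing $nG$ by $G_0(x)=xH_0(1-x)$ therefore changes $n\Delta_{\rm rank}$ by $o(\theta c^2)$.

Since $H_0$ is nondecreasing and concave, the measure $-G_0''$ is nonnegative. It has an atom of size $c^2\sigma^k(1-\delta_k)/2$ at $1-\delta_k$. Hence

$$n\Delta_{\rm rank}=\int g\,(-G_0'')+o(\theta c^2)\ge\frac{\theta c^2}2\Big(\sum_{k=1}^J(1-\delta_k)-o(1)\Big).$$

The sum is $J-O(1)$, so

$$\liminf_{n\to\infty}\frac{\Gamma_n}{\ln n}\ge\frac{\sigma-1}{4(\sigma+1)\ln\sigma}.$$

Letting $\sigma\downarrow1$ gives $1/8$. $\blacksquare$

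## Appendix C: Upper bound in Model S

Fix any schedule and device, with $n$ large. Implied constants are now absolute.

The function $H$ is strictly increasing and concave, with $H(0)=0$. So $\alpha(s)=sH'(s)/H(s)$ lies in $[0,1]$, and $\alpha(0+)=1$. By (6), $g(1-s)\le\Delta_{\rm bin}\,s/H(s)$. Also $\psi(1-s)\le2H'(s)-H''(s)$, and

$$-\frac{sH''}{H}=\frac{\alpha(1-\alpha)}s-\alpha'.$$

Let $\eta\in(0,1]$. Bound $\alpha(1-\alpha)$ by $1-\alpha$ below $\eta$ and by $1/4$ above it. Since $(1-\alpha)/s$ is the derivative of $\ln(s/H)$,

$$\frac{\Delta_{\rm rank}}{\Delta_{\rm bin}}\le3+\int_0^1\frac{\alpha(1-\alpha)}s\,ds\le3+\frac14\ln\frac1\eta+\ln\frac{\eta H'(0)}{H(\eta)}. \tag{11}$$

It remains to bound the last term. Let $Y_j(S)\ge0$ be the decrease in $V(S)$ when $S_j$ is replaced by 0, and put $Y=\sum_jY_j$. By (3), $nH'(0)=\mathbb EY$ and $nH(1)=\mathbb EV$. Let $\gamma$ be the smallest interarrival gap. By concavity of $H$, and by considering the two images separated by that gap,

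$$\mathbb EY\ge\mathbb EV\ge\mathbb E(S_1-\gamma)_+=e^{-\gamma}. \tag{12}$$

**Case 1: $\gamma\ge2\ln n$.** If the maximum defining $V_i$ is attained by a block of $l$ images, deleting an image outside that block does not lower $V_i$. Therefore

$$Y\le\sum_i\sum_{l=1}^{i-1}l\,\big(S_{i-l}+\dots+S_{i-1}-(t_i-t_{i-l})\big)_+.$$

The terms with $l=1$ sum to at most $V$. For the others, use $z_+\le e^{3z/4}$ and $\mathbb Ee^{3S_1/4}=4$. Their total mean is at most

$$n\sum_{l\ge2}l\,(4e^{-3\gamma/4})^l=O(ne^{-3\gamma/2})=O(e^{-\gamma}).$$

By (12), $H'(0)=O(H(1))$. Taking $\eta=1$ in (11) bounds the ratio by a constant.

**Case 2: $\gamma<2\ln n$.** Take $\eta=n^{-1/2}/\ln n$. We compare deleting images with halving their reading times, because halving changes the distribution of $S$ only slightly.

Let $\phi(\beta)$ be the mean of $V$ when each reading time is independently halved with probability $\beta$. Halving leaves more work than deleting, so $nH(\eta)\ge\phi(0)-\phi(\eta)$.

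The derivative $-\phi'(\beta)$ is the sum over $j$ of the mean effect of halving $S_j$, with the other reading times perturbed at rate $\beta$. By convexity of $V$, this effect is at least $Y_j/2$. A perturbed reading time has density $1+\beta\zeta_l$ relative to the exponential distribution, where $\zeta_l=2e^{-S_l}-1$. Thus

$$-\phi'(\beta)\ge\frac12\sum_j\mathbb E\Big[Y_j\prod_{l\ne j}(1+\beta\zeta_l)\Big]. \tag{13}$$

In this expectation, the $\zeta_l$ are independent and uniform on $[-1,1]$. Let $\mathcal E$ be the event $\sum_l\zeta_l\ge-\sqrt n\ln n$. Recall that $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. On $\mathcal E$, for $\beta\le\eta$, each product in (13) is therefore at least

$$\exp(-1-\eta-n\eta^2)\ge e^{-2}.$$

Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-(\ln n)^2/2}$. Since $Y_j\le nS_j$, we have $\mathbb EY^2\le2n^4$. By (12), $\mathbb EY\ge n^{-2}$. The Cauchy–Schwarz inequality now gives

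$$\mathbb E[Y\mathbf 1_{\mathcal E^c}]\le\sqrt2\,n^2e^{-(\ln n)^2/4}\le\tfrac12\,\mathbb EY.$$

Hence $-\phi'(\beta)\ge\mathbb EY/(4e^2)$ on $[0,\eta]$. Integrating yields $H(\eta)\ge\eta H'(0)/(4e^2)$.

In both cases, (11) gives

$$\frac{\Delta_{\rm rank}}{\Delta_{\rm bin}}\le\frac18\ln n+\frac14\ln\ln n+O(1).$$

With Appendix B, this proves Theorem 3. $\blacksquare$
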